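# Sampling Stable-Driven SDEs with Gaussian PSD Models: Exact Rates and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a Gaussian positive semi-definite (PSD) model must be to represent the law of a stochastic differential equation (SDE) in $\mathbb R^d$ driven by $\alpha$-stable noise. Raj, Şimşekli and Rudi proposed to sample such laws by fitting a PSD model to the fractional Fokker-Planck equation, and their bounds suggest that smoothness removes the curse of dimensionality. We prove that it does not. For $d\ge2$ and every Lipschitz drift, accuracy $\varepsilon$ requires model dimension $\Omega(\varepsilon^{-d/(2\alpha)})$ in total variation and, for $\alpha>1$, $\Omega(\varepsilon^{-d/(2\alpha-1)})$ in Wasserstein-1 distance. The base points, coefficients and bandwidth are unrestricted. Both exponents are attained for all smooth compactly supported drifts and initial densities, by placing base points along a lacunary polynomial curve. We also find the exact exponents for $d=1$, for models of polynomial trace, and for sums of $k$ models with different bandwidths. The exponent stays bounded as $d$ grows exactly when $k$ is at least proportional to $d$.

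## 1 Introduction

One way to sample from an SDE is to approximate its density by a model from which samples are cheap. Gaussian PSD models [2, 3] suit this purpose: they are non-negative, they integrate in closed form, and they come with a sampler whose cost is quadratic in the model dimension $m$ [4].

Raj, Şimşekli and Rudi [1] developed this approach for Brownian and $\alpha$-stable noise. In the stable case they show that, for a solution of smoothness $\beta$, dimension $m=\tilde O(\varepsilon^{-(d+1)/(\beta-\alpha)})$ gives residual $\varepsilon$ in the fractional Fokker-Planck equation (FPE) on a fixed box $(-R,R)^d\times(0,R)$. They state that a Wasserstein sampling guarantee follows, similar to the Brownian one. The exponent tends to zero as $\beta\to\infty$.

A stable-driven SDE, however, leaves the box with probability of order $R^{-\alpha}$. A model of its law must resolve both a core of unit size and a tail of polynomial length, using one bandwidth. Covering the tail with narrow Gaussians takes about $\varepsilon^{-d/\alpha}$ of them. This count is not a lower bound, because wide Gaussians could cover the tail and produce the core by cancellation. The question is how much cancellation can achieve.

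We answer it exactly. The table gives the least dimension for accuracy $\varepsilon$, up to a factor $\varepsilon^{-o(1)}$.

| Models | Total variation | Wasserstein-1 ($\alpha>1$) |
|---|---|---|
| unrestricted, $d\ge2$ | $\varepsilon^{-d/(2\alpha)}$ | $\varepsilon^{-d/(2\alpha-1)}$ |
| unrestricted, $d=1$ | $\varepsilon^{-2/(3\alpha)}$ | $\varepsilon^{-2/(3\alpha-1)}$ |
| polynomial trace, any $d$ | $\varepsilon^{-d/\alpha}$ | $\varepsilon^{-d/\alpha}$ |

**Contributions:**

- We prove lower bounds for each individual SDE with Lipschitz drift, including zero drift. They cover sums of $k$ models and truncation to any convex set (**Theorem 1**). They rule out a sampling guarantee whose exponent becomes dimension-free with smoothness (**Corollary 1**).
- We show that $K^{\max(d,2)+o(1)}$ translates of one Gaussian approximately span all its modulations up to frequency $K$, and that this exponent is optimal (**Theorem 2**). This gives matching upper bounds (**Theorem 3**).
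- We find the exact exponents for models of polynomial trace, the class that contains the construction of [1] (**Theorem 4**).

The fixed-box estimate of [1] is not contradicted. What fails is the passage from that estimate to the law of the SDE. Proofs are in the appendix.

## 2 Related Work

**PSD models:** The models were introduced in [2]. The approximation and sampling guarantees for smooth densities in [1, 3, 4] are upper bounds on a fixed bounded domain. We know of no earlier lower bound on the dimension of a PSD model for a stable law.

**The fractional Fokker-Planck equation:** It is observed in [5] that box normalization and Gaussian mixtures cannot reproduce stable tails at infinity. That statement concerns a fixed model, whereas we need the cost of accuracy $\varepsilon$ as the model grows. Jiang, Wang and Zhou [6] solve the constant-coefficient equation in high dimension with Gaussians of many widths, and variable widths are also used in [7]. Our results say how many widths are necessary.

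**Rank methods:** Ma, Wu and Yang [8] obtain sharp lower bounds for positive Gaussian mixtures on the line, with fixed variance, from the rank of moment matrices. In quantum optics, the number of terms in a signed Gaussian sum is bounded below by Schmidt and Hankel ranks [9, 10]. Our Lemma 1 uses the same factorization. We localize it to obtain an inequality involving only the mass of the model.

**Inequalities for Gaussian sums:** Lemma 2(a) is a multivariate form of the Nikolskii inequality of Borwein and Erdélyi [11]. Erdélyi [12] showed that $m$ translates of a Gaussian on the line have effective frequency $O(\sqrt m)$, and Lemma 2(b) is a local statement of this kind. Theorem 2 shows that for $d\ge2$, real base points reach all frequencies up to $m^{1/d-o(1)}$. Its proof draws on the discovery of Salem and Zygmund [13] that lacunary series can fill space, and on the familiar device of letting base points coalesce.

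## 3 Notations and Background

**Notation:** We write $\langle x\rangle=1+|x|$, $\|g\|_*=\|\langle x\rangle g\|_{L^2(\mathbb R^d)}$ and $g(E)=\int_Eg$. For a box $Q$, the concentric box with tripled sides is $3Q$. The product $z\cdot w$ on $\mathbb C^d$ is bilinear. Total variation and Wasserstein-1 distance are $\mathrm{TV}$ and $\mathbb W_1$. Constants may depend on $d$. Throughout,
$$\kappa=\max(d,2),\qquad \gamma=\frac1d+\frac1\kappa .$$

### 3.1 Fractional Fokker-Planck Equation

Fix $0<\alpha<2$ and $T>0$. Let $L_t$ be the Lévy process with $\mathbb E e^{\mathrm i\xi\cdot L_t}=e^{-t|\xi|^\alpha}$, independent of $X_0$. The law $p_t$ of the solution of $dX_t=\mu(X_t,t)\,dt+dL_t$ satisfies
$$\partial_tp_t=-\operatorname{div}(\mu p_t)-(-\Delta)^{\alpha/2}p_t. \tag{1}$$
All statements about $\mathbb W_1$ assume $\alpha>1$.

### 3.2 Gaussian PSD Models

Let $\phi_\sigma(x)=e^{-|x|^2/(2\sigma^2)}$, which corresponds to the bandwidth $\eta=1/(2\sigma^2)$ in [1]. A *Gaussian of width $\sigma$* is a translate of $\phi_\sigma$ by a real vector. A *model* of dimension $m$ and width $\sigma$ is
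$$f(x)=\sum_{i,j=1}^mA_{ij}\,\phi_\sigma(x-x_i)\phi_\sigma(x-x_j),\qquad A\succeq0,\quad x_i\in\mathbb R^d .$$
Writing $A_{ij}=v_i\cdot v_j$ gives
$$f=|F|^2,\qquad F(x)=\sum_{i=1}^m v_i\,\phi_\sigma(x-x_i),\qquad v_i\in\mathbb R^m .$$
Its *trace* is $\sum_{i,j}A_{ij}\phi_\sigma(x_i-x_j)$. This is the trace of the associated operator on the Gaussian RKHS, which is polynomially bounded in [1].

Let $\mathcal P_{m,k}$ be the set of probability densities
$$q=(f_1+\dots+f_k)\mathbf 1_\Omega,$$
where $\Omega\subseteq\mathbb R^d$ is convex and each $f_j$ is a model of dimension at most $m$ with its own width. The method of [1, 4] freezes time in a space-time model and normalizes it on a box, so it samples from an element of $\mathcal P_{m,1}$.

## 4 Approximation of the Solution on the Whole Space

Let $p^\star$ be a probability measure on $\mathbb R^d$. The lower bounds use only its tails.

**Assumption 1.** There are $a_1,a_2,r_0>0$ such that $p^\star(dx)\ge a_1|x|^{-d-\alpha}dx$ on $\{|x|\ge r_0\}$, and $p^\star(|x|>r)\le a_2r^{-\alpha}$ for all $r>0$.

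The upper bounds use a stronger condition.

**Assumption 2.** The measure $p^\star$ has a smooth density with $p^\star(x)\ge c\langle x\rangle^{-d-\alpha}$ and $|\partial^\omega p^\star(x)|\le C_\omega\langle x\rangle^{-d-\alpha-|\omega|}$ for every multi-index $\omega$.

Both follow from conditions on the SDE.

**Proposition 1.**

(i) Suppose that $\mu$ is continuous and uniformly Lipschitz in $x$, and that $\mathbb P(|X_0|>r)=O(r^{-\alpha})$. Then $p_t$ satisfies Assumption 1, with constants uniform in $t\in[T/2,T]$.

(ii) The law $p_T$ satisfies Assumption 2 if $\mu$ and the initial density are smooth and compactly supported in $x$. It also does if $X_0=0$ and $\mu(x,t)=-\lambda x$ with $\lambda\ge0$.

### 4.1 Lower Bounds

Two properties limit a model of width $\sigma$. Its mass cannot be spread evenly over many more than $m$ cells of side $\sigma$, and it cannot concentrate below the scale $\sigma m^{-1/\kappa}$. One width therefore serves a range of scales of ratio $m^\gamma$, and $k$ widths must miss some scale below $m^{k\gamma}$.

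**Theorem 1.** Under Assumption 1, for every $k$ there is $c>0$ such that, for all $m\ge1$ and $q\in\mathcal P_{m,k}$,
$$\mathrm{TV}(p^\star,q)\ge c\,m^{-k\gamma\alpha},\qquad \mathbb W_1(p^\star,q)\ge c\,m^{-1/d-k\gamma(\alpha-1)} .$$
The constant depends only on $d,\alpha,k,a_1,a_2,r_0$. If $k=1$ and the kernel may have an arbitrary covariance matrix, both distances are still at least $c\,m^{-2\alpha/d}$.

The next statement uses the error criterion of [1, Corollary 1].

**Corollary 1 (Size of the sampler).** Let $d\ge2$ and $1<\alpha<2$, and let the SDE be as in Proposition 1(i). Let $q_t$ be the time slices of a space-time model of dimension $m$, each normalized on an arbitrary box. Suppose that a sampler has output law $\tilde p_t$ with $\mathbb W_1(q_t,\tilde p_t)\le\varepsilon$. If $\mathbb E_t\,\mathbb W_1(p_t,\tilde p_t)^2\le\varepsilon^2$ for $t$ uniform on $(0,T)$, then
$$m\ge c\,\varepsilon^{-d/(2\alpha-1)} .$$

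*Remark.* Take $\mu=0$ and $X_0=0$. With Brownian noise, $p_T$ is exactly a model of dimension one. For $1<\alpha<2$ the density is still real analytic, yet Wasserstein accuracy $\varepsilon$ requires dimension at least $c\,\varepsilon^{-d/3}$.

### 4.2 Matching Upper Bounds

We proceed in two steps. The first produces high frequencies from few wide Gaussians.

**Theorem 2.** For all $\delta,N>0$ there is $C$ with the following property. For every $K\ge2$ there are at most $CK^{\kappa+\delta}$ Gaussians of width one whose complex span $V$ satisfies
$$\sup_{\xi\in[-K,K]^d}\ \inf_{g\in V}\big\|e^{\mathrm i\xi\cdot x}\phi_1(x)-g(x)\big\|_*\le K^{-N}.$$

Lemma 2 gives $\|F\|_\infty^2\le Cm^{d/\kappa}\|F\|_2^2$ for sums of $m$ Gaussians of width one. Since the modulations above combine into a bump of width $1/K$, the exponent $\kappa$ cannot be lowered. A tensor product of optimal one-dimensional constructions would use $K^{2d}$ Gaussians.

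Up to a constant factor, a modulated Gaussian is a Gaussian with the imaginary centre $\mathrm i\xi$. We construct one polynomial curve with real coefficients whose complex points pass near all these centres. Analytic continuation along the curve then reaches them from its real points.

The second step applies this to $\sqrt{p^\star}$ on dyadic shells.

**Theorem 3.** Under Assumption 2, for fixed $k$ and $m\to\infty$,
$$\inf_{q\in\mathcal P_{m,k}}\mathrm{TV}(p^\star,q)=m^{-k\gamma\alpha+o(1)},\qquad \inf_{q\in\mathcal P_{m,k}}\mathbb W_1(p^\star,q)=m^{-1/d-k\gamma(\alpha-1)+o(1)} .$$
One sequence of densities, with $\Omega=\mathbb R^d$, attains both rates.

These models rely on severe cancellation. The last result shows that this is unavoidable.

**Theorem 4.** Fix $s\ge3$, and restrict $\mathcal P_{m,k}$ by requiring each $f_j$ to have trace at most $m^s$. Under Assumption 2, the two infima in Theorem 3 become
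$$m^{-k\alpha/d+o(1)}\qquad\text{and}\qquad m^{-(1+k(\alpha-1))/d+o(1)} .$$
The lower bounds need only Assumption 1.

*Remark.* For $d\ge2$, total variation accuracy $\varepsilon$ with $k$ widths costs dimension $\varepsilon^{-d/(2k\alpha)+o(1)}$, or $\varepsilon^{-d/(k\alpha)+o(1)}$ with polynomial trace. In both classes, an exponent bounded in $d$ is possible exactly when $k=\Omega(d)$. Such a sum is easy to sample: choose a component according to its mass and apply [4].

## 5 Conclusion

For stable-driven SDEs with smooth data, the tail index and the number of bandwidths determine the size of a Gaussian PSD model. For $d\ge2$, unrestricted cancellation halves the total variation exponent but leaves it proportional to $d$.

Our upper bounds are existence results at a fixed time, and we do not give an algorithm that computes the models from the drift. We also leave open the $m^{o(1)}$ factors and the exact Wasserstein exponent for anisotropic kernels.

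# Appendix

## A Lower Bounds

### A.1 Useful Results

In this subsection the kernel may have different widths $\sigma_1,\dots,\sigma_d$ along the coordinate axes. The model $f=|F|^2$ has dimension $m$.

**Lemma 1 (Spread).** Let a cube $S$ of side $r$ be tiled by a grid of boxes $Q$ with sides $\ell_i\ge\min(\sigma_i,r)$. Then
$$\sum_Q\sqrt{f(Q)}\le C_d\sqrt{m\,f(3S)} .$$

*Proof.* Halving the boxes increases the left side, so we may assume $\ell_i\le2\sigma_i$. Rescale the axes so that all widths equal one. Then $S$ has sides $r_i$ with $\min(1,r_i)\le\ell_i\le2$. The kernel
$$F\Big(\frac{x+y}2\Big)e^{-|x-y|^2/8}=\sum_{i=1}^mv_i\,e^{-|x-x_i|^2/4}\,e^{-|y-x_i|^2/4}$$
defines an operator $H:L^2(3S)\to L^2(3S;\mathbb R^m)$ of rank at most $m$. In the variables $u=(x+y)/2$ and $w=x-y$, its squared modulus is $f(u)e^{-|w|^2/4}$. Hence
$$\|H\|_{HS}^2\le f(3S)\prod_i\min(2\sqrt\pi,6r_i)\le6^d|Q|\,f(3S).$$

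Put $H_Q=\mathbf 1_{3Q}H\mathbf 1_{3Q}$. Restricting the integral to $u\in Q$ and $|w_i|\le\ell_i$ gives
$$\|H_Q\|_{HS}^2\ge e^{-d}|Q|\,f(Q).$$
The boxes $3Q$ split into $3^d$ families, each consisting of boxes with disjoint interiors. Passing to a block-diagonal part does not increase the nuclear norm $\|\cdot\|_1$. Therefore
$$\sum_Q\|H_Q\|_{HS}\le\sum_Q\|H_Q\|_1\le3^d\|H\|_1\le3^d\sqrt m\,\|H\|_{HS}.\qquad\blacksquare$$

**Lemma 2 (Concentration).** Let $B=\prod_i[-h_i,h_i]$ and $x\in\mathbb R^d$.

(a) If $h_i\le\sigma_i$ for all $i$, then $f(x)\le C_d\,m\,|B|^{-1}f(x+B)$.

(b) If $d=1$, the same bound holds for $h\le\sigma\sqrt m$.

(c) If $h_i\le\sigma_i$ for all $i$ and $f$ has trace at most $\Theta$, then for every integer $\nu\ge1$,
$$f(x)\le C_d\,\nu^d\big(|B|^{-1}f(x+B)+\Theta\,4^{-\nu}\big).$$

*Proof.* We may take $x=0$ and all widths equal to one. Put
$$G(z)=e^{z\cdot z/2}F(z)=\sum_iv_i\,e^{z\cdot x_i-|x_i|^2/2}.$$

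(a) Let $V$ be a finite-dimensional translation-invariant space of real analytic functions, and let $(e_j)$ be an orthonormal basis of $V$ in $L^2(B/2)$. Some $y\in B/2$ satisfies $\sum_je_j(y)^2\le\dim V/|B/2|$. Applying Cauchy-Schwarz at $y$ to $g(\cdot-y)$ gives
$$g(0)^2\le2^d\,\frac{\dim V}{|B|}\int_Bg^2\qquad(g\in V). \tag{2}$$
Apply this to the coordinates of $G$, which lie in the span of the $m$ functions $e^{z\cdot x_i}$. Since $|G|^2\le e^df$ on $B$, the claim follows.

(b) Let $0<\tau\le1/(2\sqrt m)$ and $\lambda_i=\cosh^{-2}(\tau x_i/2)\in(0,1]$. For $y\in[0,1]$, consider a sequence of trials in which, while we wait for the $i$-th success, each trial fails with probability $\lambda_iy$. Let $P(y)$ be the probability of reaching $m$ successes within $2m$ trials. (When all $\lambda_i=1$, this is a flat filter of the type used in [14].)

Then $P$ is a polynomial of degree at most $2m$, divisible by $\prod_i(1-\lambda_iy)$. For $y\le1/3$, the expected number of failures before the $m$-th success is at most $m/2$, so $P(y)\ge1/2$. For complex $y$ we have $1\le|\lambda_iy|+|1-\lambda_iy|\le|y|+|1-y|$. Summing over the tree of outcomes therefore gives
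$$|P(y)|\le(|y|+|1-y|)^{2m}.$$

Write $P(\cos^2(\theta/2))=\sum_{|j|\le2m}t_je^{\mathrm ij\theta}$. The coefficients have three properties.

1. The function is non-negative for real $\theta$ and at least $1/2$ for $|\theta-\pi|\le\pi/3$. Hence $t_0\ge1/6$.
2. It vanishes at each $\theta=-\mathrm i\tau x_i$. Hence $\sum_jt_jG(j\tau)=0$.
3. On the line $\operatorname{Im}\theta=-u$ its modulus is at most $(\cosh u)^{2m}\le e^{mu^2}$. By Parseval, $\sum_jt_j^2e^{2ju}\le e^{2mu^2}$. Averaging over $u\sim\mathcal N(0,\tau^2/2)$ gives $\sum_jt_j^2e^{j^2\tau^2}\le\sqrt2$.

Since $|G(j\tau)|^2=e^{j^2\tau^2}f(j\tau)$, Cauchy-Schwarz yields
$$f(0)\le36\sqrt2\sum_{0<|j|\le2m}f(j\tau).$$
Average this over $\tau\in[h/(4m),h/(2m)]$. Using $\sum_{a\le j\le2a}1/j\le2$ for $a>0$, we obtain $f(0)\le C(m/h)f([-h,h])$.

(c) In the Hilbert space with reproducing kernel $e^{z\cdot\bar w}$, the squared norm of $G$ is the trace of $f$. Thus $|G(z)|^2\le\Theta e^{|z|^2}$ on $\mathbb C^d$. By Cauchy's estimates, the Taylor polynomial of $G$ of degree less than $\nu$ is within $C_d\sqrt\Theta\,2^{-\nu}$ of $G$ on $B$. Apply (2) to its coordinates, with $\dim V\le\nu^d$. $\blacksquare$

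### A.2 A Scale That No Width Serves (Proof of Theorem 1)

Put $w=m^{1/\kappa}$ and $w'=m^{1/d}$. By Lemma 2(a,b), a model of width $\sigma$ satisfies
$$f(x)\le C(w'/h)^d\,f(x+[-h,h]^d)\qquad\text{for }h\le\sigma w'/w. \tag{3}$$
We will choose $\Lambda\ge2$ large and $\theta\in(0,1)$ small. The constants $c,C$ below do not depend on $\Lambda$, $\theta$ or $m$. Set
$$n=\lfloor\Lambda m^{1/d}\rfloor,\qquad\rho=\Lambda^2wm^{1/d},\qquad r_*=r_0\rho^k .$$

Let $D(r)$ be the supremum of $|\int\varphi\,d(p^\star-q)|$ over $(n/r)$-Lipschitz functions $\varphi:\mathbb R^d\to[0,1]$. Then $\mathrm{TV}\ge D(r)$ and $\mathbb W_1\ge(r/n)D(r)$. If $D(r)>\theta r^{-\alpha}$ for some $r\in[r_0,r_*]$, then
$$\mathrm{TV}(p^\star,q)\ge\theta r_*^{-\alpha},\qquad\mathbb W_1(p^\star,q)\ge\theta r_*^{1-\alpha}/n, \tag{4}$$
which are the claimed bounds. Suppose instead that $D(r)\le\theta r^{-\alpha}$ throughout $[r_0,r_*]$.

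**Step 1: Tails and truncation.** Testing with $\min(1,(|x|/r-1)_+)$ gives
$$q(|x|\ge2r)\le(a_2+1)r^{-\alpha}\qquad(r_0\le r\le r_*). \tag{5}$$
Suppose that $\Omega$ omits a point of $[-5r_*,5r_*]^d$. By convexity, $q$ vanishes on a half-space $\{x\cdot e>5\sqrt d\,r_*\}$ with $|e|=1$. Testing with $\min(1,(x\cdot e/r_*-5\sqrt d)_+)$ then gives $D(r_*)\ge cr_*^{-\alpha}$. So for small $\theta$ we have $\Omega\supseteq[-5r_*,5r_*]^d$.

**Step 2: Choice of scale.** Let $f_j$ have width $\sigma_j$. Call it *narrow at $r$* if $\Lambda m^{1/d}\sigma_j\le r$, and *wide at $r$* if $\Lambda r\le\min(\sigma_j/w,\,r_*/w')$.

Depending on which term attains this minimum, the radii $r\le r_*$ at which $f_j$ is neither narrow nor wide all lie in
$$\big(\sigma_j/(\Lambda w),\ \Lambda m^{1/d}\sigma_j\big)\qquad\text{or all lie in}\qquad\big(r_*/(\Lambda w'),\ r_*\big].$$
Each interval contains at most one of the $k+1$ radii $r_0\rho^i$, $0\le i\le k$. We can therefore fix one such radius $r$ at which every $f_j$ is narrow or wide.

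**Step 3: A bound for each component.** Tile $S=[3r,4r]^d$ by $N=n^d$ equal cubes $Q$. We claim that
$$\sum_Q\sqrt{f_j(Q)}\le C\sqrt{\Lambda^{-d}Nr^{-\alpha}}\qquad\text{for every }j. \tag{6}$$
If $f_j$ is narrow, then $r/n\ge\sigma_j$ and $m\le2^d\Lambda^{-d}N$. Also $3S\subseteq\Omega\cap\{|x|\ge2r\}$. So (6) follows from Lemma 1 and (5).

If $f_j$ is wide, let $U=[-4r,4r]^d$ and $h=\Lambda rw'$. Then $h\le\sigma_jw'/w$ and $U+[-h,h]^d\subseteq\Omega$. By (3),
$$\sup_Uf_j\le C(\Lambda r)^{-d}f_j(\Omega). \tag{7}$$
For large $\Lambda$ this gives $f_j(U)\le f_j(\Omega)/2$. Hence $f_j(\Omega)\le2f_j(\Omega\setminus U)\le Cr^{-\alpha}$ by (5). Substituting into (7) gives $f_j(Q)\le C\Lambda^{-d}r^{-\alpha}/N$, which proves (6).

**Step 4: The test function.** By (6), subadditivity of the square root and Markov's inequality, at least half of the cubes satisfy
$$q(Q)\le C\Lambda^{-d}r^{-\alpha}/N .$$
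On each such cube $Q=\prod_iQ_i$, put $\varphi(x)=\min_i\operatorname{dist}(x_i,\partial Q_i)/|Q_i|$. Put $\varphi=0$ elsewhere. This function is $(n/r)$-Lipschitz, and it is at least $1/4$ on a fraction $2^{-d}$ of each selected cube. Assumption 1 gives $\int_Q\varphi\,dp^\star\ge cr^{-\alpha}/N$ for these cubes. Thus, for large $\Lambda$,
$$D(r)\ge\tfrac12(c-C\Lambda^{-d})\,r^{-\alpha}\ge\tfrac c4\,r^{-\alpha}.$$
This is a contradiction for small $\theta$, and (4) follows.

**Arbitrary covariance, $k=1$.** Assumption 1 is invariant under rotations, so we may take the kernel diagonal, with widths $\sigma_1,\dots,\sigma_d$. Let $r=\Lambda m^{2/d}$. Suppose that $|\int\varphi\,d(p^\star-q)|\le\theta r^{-\alpha}$ for all $1$-Lipschitz $\varphi:\mathbb R^d\to[0,1]$.

As in Step 1, (5) holds at this $r$ and $\Omega\supseteq[-5r,5r]^d$. Moreover $q(U_0)\ge1/2$ for a fixed cube $U_0$, which lies in $[-r,r]^d$ when $\Lambda$ is large.

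Let $h_i=\min(\sigma_i,r)$ and $I=\{i:h_i>1\}$. Freezing the coordinates outside $I$ leaves a model of dimension $m$ in the remaining coordinates. Apply Lemma 2(a) in those coordinates and integrate over $U_0$. This gives
$$\tfrac12\le Cm\Big/\prod_{i\in I}h_i .$$
Tile $[3r,4r]^d$ by boxes with sides between $\max(1,h_i)$ and $2\max(1,h_i)$. Their number satisfies $N\ge cr^d/m=c\Lambda^dm$, so Lemma 1 gives (6). The function in Step 4 is now $1$-Lipschitz, and we reach the same contradiction. Both distances therefore exceed $\theta r^{-\alpha}$. $\blacksquare$

### A.3 Proof of Corollary 1

Some $t\in[T/2,T]$ has $\mathbb W_1(p_t,\tilde p_t)\le2\varepsilon$, and hence $\mathbb W_1(p_t,q_t)\le3\varepsilon$. Freezing time only multiplies each vector $v_i$ by a scalar, so $q_t\in\mathcal P_{m,1}$. Proposition 1(i) and Theorem 1 give $3\varepsilon\ge cm^{-(2\alpha-1)/d}$. $\blacksquare$

## B Upper Bounds

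### B.1 Useful Results

**Lemma 3 (A real curve that nearly fills an imaginary cube).** For every $\delta>0$ there is $C\ge1$ with the following property. For $K\ge2$ and $M=CK^{\kappa+\delta}$, there is a polynomial $z(\zeta)=\sum_{1\le n\le M}c_n\zeta^n$ with $c_n\in\mathbb R^d$ such that
$$\sum_n\sqrt n\,|c_n|\le\sqrt M,\qquad \min_{|\zeta|=1}|z(\zeta)-\mathrm i\xi|\le C\quad\text{for all }\xi\in[-K,K]^d .$$

*Proof.* Choose a non-zero, smooth, real, even, $2\pi$-periodic function $\sum_{n\ge1}u_n\cos n\theta$ that vanishes on $[-1,1]$. Put $v(\theta)=\sum_{n\ge1}u_ne^{\mathrm in\theta}$. Then $v$ is smooth, its imaginary part is odd, and it is purely imaginary on $[-1,1]$. As the boundary value of a non-zero holomorphic function, it does not vanish on any interval. After scaling, we may assume
$$v([-\tfrac12,\tfrac12])\supseteq\mathrm i[-1,1].$$
Let $L\ge1$ be a Lipschitz constant of $v$.

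Take $J=1$ if $d=1$, and $J=\lceil1/\delta\rceil$ otherwise. Put $\Lambda=K^{1/J}$ and $b=\lceil8\pi L\Lambda\rceil$, and define
$$Z_{j,l}(\theta)=\sum_{0\le l'<l}\Lambda^{J-l'}\,v\big(b^{\,l'd+j-1}\theta\big),\qquad1\le j\le d,\quad0\le l\le J .$$

Fix $\xi\in[-K,K]^d$ and set $\theta_{-1}=0$. We run through the indices $s=ld+j-1=0,\dots,Jd-1$ and choose $\theta_s$ with $|\theta_s-\theta_{s-1}|\le\pi b^{-s}$. The intervals $I_s=\{|\theta-\theta_s|\le2\pi b^{-s-1}\}$ are then nested. We arrange that, for all $\theta\in I_s$,
$$b^s\theta\in[-1,1]+2\pi\mathbb Z,\qquad|\xi_j-\operatorname{Im}Z_{j,l+1}(\theta)|\le\Lambda^{J-l-1}. \tag{8}$$

At step $s$, let $t=\Lambda^{l-J}(\xi_j-\operatorname{Im}Z_{j,l}(\theta_{s-1}))$. Then $|t|\le1$, by step $s-d$ if $l\ge1$, and because $|\xi_j|\le K$ if $l=0$. By periodicity we can choose $\theta_s$ within $\pi b^{-s}$ of $\theta_{s-1}$ so that
$$b^s\theta_s\in[-\tfrac12,\tfrac12]+2\pi\mathbb Z,\qquad v(b^s\theta_s)=\mathrm it .$$
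The first part of (8) holds since $2\pi/b\le1/2$. The function $Z_{j,l}$ has Lipschitz constant at most $2L\Lambda^{J-l+1}b^{s-d}$. On $I_s$ we therefore have
$$|\xi_j-\operatorname{Im}Z_{j,l+1}(\theta)|\le4\pi L\Lambda^{J-l+1}b^{-d}\,\mathbf 1_{l\ge1}+2\pi L\Lambda^{J-l}b^{-1}\le\Lambda^{J-l-1}.$$
The last inequality uses that $l\ge1$ occurs only when $d\ge2$. This proves (8).

On the last interval, every $Z_{j,J}$ is purely imaginary and within $1$ of $\mathrm i\xi_j$.

Now keep only the terms $n\le\Lambda$ of $v$. Since $u_n$ decays faster than any power, this changes $v$ by $O(\Lambda^{-J})$ and each $Z_{j,J}$ by $O(1)$. The truncated functions are the coordinates of $z(e^{\mathrm i\theta})$ for a polynomial $z$ with real coefficients. Its degree is at most $\Lambda b^{Jd-1}\le CK^d$, and
$$\sum_n\sqrt n\,|c_n|\le C\sum_{l<J}\Lambda^{J-l+(ld+d-1)/2}\le C\Lambda^{(Jd+1)/2}.$$
Here the exponent is largest at $l=J-1$, because either $d\ge2$ or $J=1$. Finally, $\Lambda^{Jd+1}=K^{d+1/J}\le K^{\kappa+\delta}$. $\blacksquare$

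### B.2 Continuation along the Curve (Proof of Theorem 2)

Take $z$ and $M$ from Lemma 3, with $\delta/2$ in place of $\delta$. Define
$$\psi(\zeta)=\tfrac14\,z(\zeta)\cdot z(\zeta)+\tfrac14\sum_{n,n'}(c_n\cdot c_{n'})\,\zeta^{|n-n'|},$$
$$\Gamma(y,\zeta)(x)=\exp\big((y+z(\zeta))\cdot x-\tfrac12|x|^2-\psi(\zeta)\big).$$
The map $\Gamma$ is entire on $\mathbb C^d\times\mathbb C$, with values in the Hilbert space normed by $\|\cdot\|_*$. For real $(y,\zeta)$, it is a multiple of the Gaussian of width one centred at $y+z(\zeta)\in\mathbb R^d$.

**Step 1: Growth.** We have $|\Gamma(0,\zeta)(x)|=e^{U(\zeta)}\phi_1(x-\operatorname{Re}z(\zeta))$, where $U=\frac12|\operatorname{Re}z|^2-\operatorname{Re}\psi$. Using $2|\operatorname{Re}z|^2=|z|^2+\operatorname{Re}(z\cdot z)$, we find
$$U(\rho e^{\mathrm i\theta})=\tfrac14\sum_{n,n'}(c_n\cdot c_{n'})\big(\rho^{n+n'}-\rho^{|n-n'|}\big)\cos((n-n')\theta).$$
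Thus $U=0$ on the unit circle. For $\rho=e^{1/M}$, the difference of powers is at most $2e^2\min(n,n')/M\le2e^2\sqrt{nn'}/M$. Lemma 3 then gives
$$U(\zeta)\le4\quad\text{and}\quad|z(\zeta)|\le e\sqrt M\qquad\text{for }|\zeta|=e^{1/M}. \tag{9}$$

**Step 2: Two Taylor expansions.** Given $\xi$, choose $\zeta_0$ on the unit circle such that $w=\mathrm i\xi-z(\zeta_0)$ has $|w|\le C$. Then $|\operatorname{Re}z(\zeta_0)|\le C$, and so $|e^{\psi(\zeta_0)}|\le C$ because $U(\zeta_0)=0$. Moreover,
$$e^{\mathrm i\xi\cdot x}\phi_1(x)=e^{\psi(\zeta_0)}\,e^{w\cdot x}\,\Gamma(0,\zeta_0)(x).$$
Let $P$ be the Taylor polynomial of $e^{w\cdot x}$ of degree $\nu=\lceil C_1\log K\rceil$. It satisfies
$$|e^{w\cdot x}-P(x)|\le2^{-\nu}e^{2|w||x|},\qquad|P(x)|\le(1+|w||x|)^\nu .$$
Replacing $e^{w\cdot x}$ by $P$ costs at most $C2^{-\nu}$ in $\|\cdot\|_*$. This is at most $K^{-N}/3$ for large $C_1$.

Next write $\Gamma(0,\zeta)=\sum_{n\ge0}\Gamma_n\zeta^n$. By (9), on the circle $|\zeta|=e^{1/M}$,
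$$\|P\,\Gamma(0,\zeta)\|_*\le(CM\nu)^{\nu+1}\le e^{C\log^2K}.$$
Cauchy's estimate gives $\|P\Gamma_n\|_*\le e^{C\log^2K-n/M}$. Dropping the terms with $n>n_1=\lceil C_2M\log^2K\rceil$ therefore costs at most $K^{-N}/3$ for large $C_2$.

Every target is thus within $2K^{-N}/3$ of a bounded subset of the finite-dimensional space
$$W=\operatorname{span}\{x^\omega\Gamma_n:\ |\omega|\le\nu,\ n\le n_1\}.$$

**Step 3: Real base points.** We have $n!\,x^\omega\Gamma_n=\partial_y^\omega\partial_\zeta^n\Gamma(0,0)$. As $\tau\to0$, each such derivative is the limit in $\|\cdot\|_*$ of finite differences of $\Gamma$ on the real grid
$$\tau\{0,\dots,\nu\}^d\times\tau\{0,\dots,n_1\}.$$
For small $\tau$, the span $V$ of the corresponding Gaussians approximates the whole bounded subset of $W$ to within $K^{-N}/3$. The number of Gaussians is at most $(\nu+1)^d(n_1+1)\le CK^{\kappa+\delta}$. $\blacksquare$

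### B.3 Approximation of a Smooth Bump

**Lemma 4.** Let $\mathcal U$ be a family of real functions supported in $\{|x|\le2\}$, whose derivatives of each order are uniformly bounded. Fix $\delta,N>0$. For $n\ge2$, $u\in\mathcal U$ and $n^{-1/d}\le\sigma\le n^{1/\kappa}$, there is a real combination $g$ of at most $Cn^{1+\delta}$ Gaussians of width $\sigma$ with
$$\|u-g\|_*\le Cn^{-N}.$$
If also $\sigma\le n^{-\delta}$, its coefficients can be taken bounded by $C$. The constant does not depend on $n$, $u$ or $\sigma$.

*Proof.* The dilations and translations below change $\|\cdot\|_*$ by at most a fixed power of $n$. This is harmless because $N$ is arbitrary.

Let $\sigma\ge1$. The functions $u/\phi_\sigma$ have uniformly bounded supports and derivatives. Fourier inversion gives
$$u(x)=\int a(\xi)\,e^{\mathrm i\xi\cdot x}\phi_\sigma(x)\,d\xi,$$
where $a$ decays faster than any power, uniformly in $u$ and $\sigma$. For a small $\delta'>0$, discard the frequencies outside $[-n^{\delta'},n^{\delta'}]^d$. Apply Theorem 2 in the variable $x/\sigma$, with $K=2\sigma n^{\delta'}$ and a sufficiently large accuracy exponent, and take real parts. This uses $CK^{\kappa+\delta'}\le C\sigma^\kappa n^\delta\le Cn^{1+\delta}$ Gaussians.

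Let $\sigma<1$. A smooth partition of unity splits $u$ into $O(\sigma^{-d})=O(n)$ pieces of diameter at most $\sigma$. After translation and dilation by $1/\sigma$, these pieces form a family of the same kind as $\mathcal U$. By the case $\sigma=1$, each needs only $Cn^\delta$ Gaussians.

For the last claim we use a different construction. Let $\tilde\phi_\sigma=\phi_\sigma/\int\phi_\sigma$ and
$$u^\sharp=\sum_{j<J}\frac{(-\sigma^2\Delta/2)^j}{j!}\,u .$$
Taylor expansion on the Fourier side gives $\|u-\tilde\phi_\sigma*u^\sharp\|_*=O(\sigma^{2J})$. Replace the convolution by its Riemann sum on $\sigma n^{-\delta/d}\mathbb Z^d$. This sum has $O(n^{1+\delta})$ terms and bounded coefficients.

The integrand $y\mapsto u^\sharp(y)\tilde\phi_\sigma(\cdot-y)$ has compact support, and its derivatives of order $J$ are $O(\sigma^{-J-d/2})$ in $\|\cdot\|_*$. For $J>d$, Poisson summation bounds the error of the Riemann sum by $O(n^{-J\delta/d}\sigma^{-d/2})$. Take $J$ large. $\blacksquare$

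### B.4 Final Approximation Bound (Proof of Theorem 3)

Assumption 2 implies Assumption 1, so Theorem 1 gives the lower bounds.

For the upper bounds, choose a smooth dyadic partition $\sum_{l\ge0}\chi_l^2=1$. Here $\chi_0$ is supported in $\{|x|\le2\}$, and $\chi_l=\chi(\cdot/2^l)$ for $l\ge1$, with $\chi$ supported in $\{1/2\le|x|\le2\}$. Put $g_l=\chi_l\sqrt{p^\star}$, so that $p^\star=\sum_lg_l^2$. By Assumption 2, the functions $2^{l(d+\alpha)/2}g_l(2^l\,\cdot)$ form a family as in Lemma 4. In particular, $\int g_l^2\le C2^{-l\alpha}$.

Fix a small $\delta$ and a large $N$. For $n\ge2$ set
$$r_*=n^{k\gamma},\qquad\sigma_j=n^{1/\kappa+(j-1)\gamma}\quad(1\le j\le k).$$
Note that $\sigma_k=r_*n^{-1/d}$. We treat three ranges of shells.

**Shells with $2^l\le r_*$.** Some $j$ satisfies $\sigma_j/2^l\in[n^{-1/d},n^{1/\kappa}]$. After rescaling, Lemma 4 gives a combination $G_l$ of $Cn^{1+\delta}$ Gaussians of width $\sigma_j$ with $\|g_l-G_l\|_*\le Cn^{-N}$. Replace $g_l^2$ by the model $G_l^2$. By Cauchy-Schwarz,
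$$\int\langle x\rangle\,|g_l^2-G_l^2|\le Cn^{-N}.$$

**Shells with $r_*<2^l\le n^N$.** Cover the support of $g_l$ by $O(n)$ disjoint cubes of side $2^ln^{-1/d}\ge\sigma_k$. Replace the part of $g_l^2$ in each cube by a translate of $\phi_{\sigma_k}^2$, centred in the cube and scaled to the same mass. The transport cost for this shell is at most $C2^{l(1-\alpha)}n^{-1/d}$.

**Shells with $2^l>n^N$.** Replace their sum by a multiple of $\phi_{\sigma_k}^2$ of the same mass. For $\alpha>1$, the transport cost is $O(n^{-N(\alpha-1)})$.

The last two ranges have total mass $O(r_*^{-\alpha})$. Models of equal width can be added by taking block-diagonal matrices. The result is therefore a sum of $k$ models of dimension $O(n^{1+\delta}\log n)$. Its mass is $1+O(n^{-N}\log n)$, and its first moment is bounded when $\alpha>1$. After normalization, for large $N$,
$$\mathrm{TV}(p^\star,q)\le Cr_*^{-\alpha},\qquad\mathbb W_1(p^\star,q)\le Cr_*^{1-\alpha}n^{-1/d}. \tag{10}$$
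For large $m$, take $n=\lfloor m^{1/(1+2\delta)}\rfloor$. Since $\delta$ is arbitrary, the theorem follows. $\blacksquare$

### B.5 Models of Polynomial Trace (Proof of Theorem 4)

For the lower bounds, repeat Section A.2 with $w=w'=\nu=\lceil C_1\log m\rceil$, using Lemma 2(c) in place of (3). Now $r_*=r_0(\Lambda^2\nu m^{1/d})^k$. After fixing $\Lambda$, choose $C_1$ so large that
$$\nu^dm^s4^{-\nu}\le(\Lambda r_*)^{-d}r_*^{-\alpha}\qquad(m\ge2).$$
Then (7) becomes
$$\sup_Uf_j\le C(\Lambda r)^{-d}\big(f_j(\Omega)+r^{-\alpha}\big).$$
This still gives $f_j(\Omega)\le Cr^{-\alpha}$, and hence (6). The other steps are unchanged, so (4) holds with $r_*\asymp(m^{1/d}\log m)^k$.

For the upper bounds, repeat Section B.4 with
$$r_*=n^{k(1/d-\delta)},\qquad\sigma_j=n^{-\delta+(j-1)(1/d-\delta)} .$$
Again $\sigma_k=r_*n^{-1/d}$. Each $2^l\le r_*$ now has $\sigma_j/2^l\in[n^{-1/d},n^{-\delta}]$ for some $j$, so Lemma 4 provides $G_l$ with bounded coefficients. These models contribute $O(m^2)$ to the trace. The outer shells contribute $O(\sigma_k^{-d})=O(n)$. Thus every trace is at most $m^3$ for large $m$, and (10) gives the claimed rates as $\delta\to0$. $\blacksquare$

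## C Tails and Regularity of the Law (Proof of Proposition 1)

Let $h_t^{(d)}$ be the density of $L_t$ in dimension $d$, viewed as a radial function. We use two known facts, from [15] and [16] respectively:
$$h^{(d)}_t(x)\asymp t\,(t^{1/\alpha}+|x|)^{-d-\alpha},\qquad\nabla h_t^{(d)}(x)=-2\pi x\,h_t^{(d+2)}(|x|).$$
Write $h_t=h_t^{(d)}$. Iterating the second fact and applying the first gives
$$|\partial^\omega h_t(x)|\le C_\omega\,t\,(t^{1/\alpha}+|x|)^{-d-\alpha-|\omega|}. \tag{11}$$

**(i)** Gronwall's inequality gives $|X_t|\le C(1+|X_0|+\sup_{u\le T}|L_u|)$. Lévy's maximal inequality gives
$$\mathbb P\Big(\sup_{u\le T}|L_u|>r\Big)\le2\,\mathbb P(|L_T|>r)\le Cr^{-\alpha}.$$
This proves the upper tail bound.

For the lower bound, split $L$ into its jumps of size greater than one and an independent remainder. With probability bounded below for $t\in[T/2,T]$, exactly one large jump occurs in $[0,t]$. Condition on this event, on the time of the jump, on $X_0$ and on the remainder. The jump $Y$ has density $c|y|^{-d-\alpha}\mathbf 1_{|y|>1}$, and $X_t=\Phi(Y)$ for a map $\Phi$ determined by the conditioning.

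Solving the ordinary differential equation for $X-L$ forwards and backwards shows that $\Phi$ is a bijection of $\mathbb R^d$. Both $\Phi$ and $\Phi^{-1}$ are Lipschitz with constant $\ell=e^{T\operatorname{Lip}(\mu)}$. The point $\Phi(0)$ is the solution driven by the remainder alone. So there is $R_0$, independent of $t$, such that $|\Phi(0)|\le R_0$ with probability at least $1/2$.

On that event, $|x|\ge2(R_0+\ell)$ implies $1<|\Phi^{-1}(x)|\le2\ell|x|$. By change of variables, the conditional density of $X_t$ at almost every such $x$ is at least $c\,\ell^{-d}(2\ell|x|)^{-d-\alpha}$. This proves the lower tail bound.

**(ii)** If $\mu=-\lambda x$ and $X_0=0$, then $X_T$ has the law of a positive multiple of $L_1$. The two facts above give Assumption 2.

Now let $\mu$ and $p_0$ be smooth and compactly supported. For each noise path, $X_0\mapsto X_t$ is a diffeomorphism. All derivatives of positive order of its inverse are bounded by non-random constants. Averaging the push-forwards of $p_0$ shows that $p_t$ has bounded derivatives of every order, uniformly in $t\le T$. As $p_t$ is also weakly continuous in $t$, it solves (1) classically. Duhamel's formula gives
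$$p_T=h_T*p_0-\int_0^Th_{T-t}*\operatorname{div}(\mu p_t)\,dt .$$

For large $|x|$, the first term is comparable to $|x|^{-d-\alpha}$, and its derivatives obey the required bounds by (11). In the second term, $\mu p_t$ has fixed compact support. Moving the divergence onto the kernel and using (11), its derivative of order $\omega$ is $O(|x|^{-d-\alpha-1-|\omega|})$. Hence Assumption 2 holds outside a ball.

It remains to show that $p_T$ has no zero. If $p_T(x)=0$, then $\partial_tp_t(x)|_{t=T}\le0$ and $\operatorname{div}(\mu p_T)(x)=0$. On the other hand,
$$-(-\Delta)^{\alpha/2}p_T(x)=c\int\frac{p_T(y)}{|x-y|^{d+\alpha}}\,dy>0,$$
which contradicts (1). $\blacksquare$
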